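# On the Size of the Output Weights of a Two-Layered Perceptron in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the integer output weights of a two-layered perceptron must be, in the worst case, when its hidden layer is a prescribed set of $h$ half-spaces of $\mathbb R^n$. For every fixed $n\ge2$ the answer is $h^{(1/2-1/(2n)+o(1))h}$, which in the plane is $h^{(1/4+o(1))h}$. The lower bound is reached by regions of the class $\overline{\mathcal{LP}}_2$, the hidden units being exactly the half-spaces that carry their facets. The upper bound holds for threshold functions on any set of Boolean vectors of VC dimension at most $n$.

## 1 Introduction

Which regions of $\mathbb R^n$ can be classified exactly with one hidden layer of threshold units has been studied in [GC90, ZAW92, BKP96]. Mayoraz [May96] singled out the class $\overline{\mathcal{LP}}_2$ of regions for which the half-spaces defining the region suffice as hidden units. He observed that such a region is a partial threshold function. Its domain is the set $D_{\mathcal H}\subset\{0,1\}^h$ of hidden vectors of an arrangement $\mathcal H$ of $h$ half-spaces.

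In this class the hidden layer is dictated by the region, and the only remaining cost is the size of the output weights. For threshold functions on the whole cube this cost is known. Integer weights of size $h^{h/2}2^{O(h)}$ always suffice [Mur71], and weights of size $h^{h/2}2^{-O(h)}$ can be necessary, as shown by Håstad [Hås94] and Alon and Vũ [AV97]. However, $D_{\mathcal H}$ is the whole cube only if $n\ge h$. In fixed dimension it has polynomially many points. The closest work we know on small domains is that of Long and Servedio [LS14] on Hamming balls, where for a fixed radius the weights are only $2^{O(h)}$. We know of no superexponential lower bound for arrangements in fixed dimension, and of no upper bound improving the exponent $1/2$.

We ask how the worst-case weight $W_n(h)$ depends on the dimension of the input. We prove that, for every fixed $n\ge 2$,

$$\frac{n-1}{2n}\,h\log h-O(h\log\log h)\;\le\;\log W_n(h)\;\le\;\frac{n-1}{2n}\,h\log h+O(h).$$

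Polygonal regions of the plane therefore already need half as many bits per weight as the worst threshold functions on the cube. The full exponent $1/2$ is reached as soon as $n\to\infty$, however slowly. The constant $(n-1)/(2n)$ is also the exponent of the discrepancy of half-spaces, and discrepancy theory enters the proof.

These bounds apply to any training procedure that fixes the first layer and then adjusts the output unit. They do not concern networks that are allowed further hidden units.

## 2 Formalization of the weight problem

An *arrangement* is a list $\mathcal H=(H_1,\dots,H_h)$ of open or closed half-spaces of $\mathbb R^n$. As in [May96], we put $\Phi_{\mathcal H}(x)=(1_{H_i}(x))_i$ and $D_{\mathcal H}=\Phi_{\mathcal H}(\mathbb R^n)$. We let $\operatorname{sgn}(r)$ be $1$ for $r\ge0$ and $0$ otherwise. For $t\in\mathbb R^{h+1}$ let

$$\bar g_t(x)=\sum_{i=1}^h t_i1_{H_i}(x),\qquad g_t(x)=t_0+\bar g_t(x).$$

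The vector $t$ *realizes* the region $V=\{x: g_t(x)\ge0\}$ on $\mathcal H$.

**Definition 2.1** The *weight* of a region realizable on $\mathcal H$ is the least value of $\max_i|t_i|$ over its integer realizations on $\mathcal H$. The number $W_n(h)$ is the largest such weight over all regions and all arrangements of at most $h$ half-spaces of $\mathbb R^n$.

An arrangement is a *basis* of $V$ if $V$ is a union of sets $\Phi_{\mathcal H}^{-1}(b)$. A region is *fully dimensioned* if it is a finite union of intersections of half-spaces, each with nonempty interior. Such a region is in $\overline{\mathcal{LP}}_2$ if it is realizable on its minimal basis.

On any finite set of points, $\Phi_{\mathcal H}$ is unchanged when the closed half-spaces are slightly enlarged and the open ones slightly shrunk. Counting the open cells after such a shift shows that

$$\text{any $m$ half-spaces produce at most }\textstyle\sum_{i\le n}\binom mi\text{ hidden vectors.}\tag{1}$$

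In particular $D_{\mathcal H}$ has VC dimension at most $n$.

**Definition 2.2** A *wall* is a hyperplane $\{\ell=0\}$ that enters an arrangement through the two half-spaces $\{\ell\ge0\}$ and $\{\ell>0\}$. A weight vector is *balanced* on the wall, with *value* $v$, if their weights are $v$ and $-v$. The wall then contributes $v\,1_{\{\ell=0\}}$ to $g_t$.

Walls are only a convenience, and the final arrangement will be in general position. Throughout, $n\ge2$ and $\alpha=(n-1)/(2n)$, and logarithms are binary. In Sections 3 and 4 all constants may depend on $n$. The coordinates of a point $x$ are $x^1,\dots,x^n$.

## 3 From geometry to linear algebra

A large determinant does not by itself force large weights. What is needed is a system of equations $g_t(p)=0$ implying that one weight is a huge multiple of another. To obtain the right exponent, a determinant must be converted into such a ratio with only $o(h)$ additional half-spaces. This section provides the geometric ingredients.

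The first is a point–half-space incidence matrix with a large determinant. The Fourier argument is of a kind familiar from discrepancy theory and from spectral lower bounds for range searching [Cha98]. We give it in full because we also need property (iii). Let

$$\beta(x,a)=\sum_{l<n}x^la^l-x^n-a^n,$$

which is symmetric in $x$ and $a$.

**Lemma 1** *For every $k\ge2$ there are $x_1,\dots,x_k,a_1,\dots,a_k\in\mathbb R^n$ such that:*

*(i) no $\beta(x_i,a_j)$ is zero, and the matrix $A=(\operatorname{sgn}\beta(x_i,a_j))$ satisfies $|\det A|\ge(ck^\alpha)^k$ for a constant $c>0$;*

*(ii) in each of the two lists the first coordinates increase strictly;*

*(iii) the last coordinates take $O(k^{1/n})$ values.*

**Proof:** Let $m=\lceil(2k)^{1/n}\rceil$ and $X=\{1,\dots,m\}^n$, so that $2k\le|X|\le2^{n+1}k$. For $u\in[0,1]^{n-1}$ put $\ell_u(x)=\sum_{l<n}u^lx^l-x^n$. For $b\in\mathbb R$ let $s_{u,b}\in\mathbb R^X$ be the indicator of the slab $b<\ell_u\le b+\frac14$.

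For $f\in\mathbb R^X$, put $\hat f(\xi)=\sum_xf(x)e^{-2\pi i\,\xi\cdot x}$. The Fourier transform of $b\mapsto\langle f,s_{u,b}\rangle$ has modulus

$$|\hat f(\theta u,-\theta)|\,\left|\frac{\sin(\pi\theta/4)}{\pi\theta}\right|,$$

and the second factor exceeds $1/10$ for $1\le\theta\le2$. Apply Plancherel's identity in $b$, substitute $\theta u$ for $u$, and use the periodicity of $\hat f$. This gives

$$\iint\langle f,s_{u,b}\rangle^2\,du\,db\ge\gamma\|f\|^2,\qquad\gamma=2^{1-n}/100 .$$

Let $E\subset\mathbb R^X$ be a subspace of dimension less than $k$. Summing over an orthonormal basis of $E^\perp$ gives $\iint\operatorname{dist}(s_{u,b},E)^2\ge\gamma|X|/2$.

Fix a multiple $R$ of $4$ with $R\ge16/\gamma$, and put $\bar b=\lfloor Rb\rfloor/R$. Then $\iint\|s_{u,b}-s_{u,\bar b}\|^2\le2|X|/R\le\gamma|X|/8$. By Minkowski's inequality,

$$\iint\operatorname{dist}(s_{u,\bar b},E)^2\,du\,db\ge\gamma|X|/8 .$$

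The integrand vanishes for $b$ outside a fixed interval of length $2nm$. It is therefore at least $\gamma|X|/(16nm)$ on a set of positive measure. Choose $(u,b)$ in this set so that no $\ell_u(x)$, $x\in X$, is a multiple of $1/R$.

The vector $s_{u,\bar b}$ is the difference of the vectors $\operatorname{sgn}\beta(\cdot,a)$ for $a=(u,\bar b)$ and $a=(u,\bar b+\frac14)$. One of these two has squared distance at least $\gamma|X|/(64nm)$ from $E$.

Choose $a_1,\dots,a_k$ successively in this way, with $E$ the span of the previous vectors. Since $|X|/m=|X|^{2\alpha}$, their Gram determinant is at least $(\gamma k^{2\alpha}/(64n))^k$. By the Cauchy–Binet formula it is a sum of at most $2^{|X|}$ squared minors, one of which gives (i). Each $a_j^n$ is a multiple of $1/R$ of size $O(m)$, which gives (iii). A small perturbation of the first coordinates and a reordering give (ii). ∎

Next we place $K$ copies of this configuration along a parabola so that their determinants multiply. Let $U$ be the $k\times k$ upper triangular matrix with ones on and above the diagonal.

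**Lemma 2** *For every $K\ge2$ there are half-spaces $H_{j,i}$ and points $p_{j,i}$, for $1\le j\le K$ and $1\le i\le k$, with the following properties. The boundaries are distinct and contain none of the points. Some ball misses all the half-spaces. The points lie on $O(Kk^{1/n})$ hyperplanes. Finally, if $t^{(j)}\in\mathbb R^k$ lists the weights of $H_{j,1},\dots,H_{j,k}$ and $t^{(0)}=0$, then*

$$\big(\bar g_t(p_{j,i})\big)_{i}=A_jt^{(j)}+Ut^{(j-1)},\qquad A_j\in\{A,A^{\mathsf T}\}.\tag{2}$$

**Proof:** Put $z_{j,i}=x_i$ for odd $j$ and $z_{j,i}=a_i$ for even $j$. Let $\eta>0$ be smaller than every gap between first coordinates within either list. Let $\lambda_j(u)=(2j+1)u-j(j+1)$, the chord of the parabola $u^2$ between $j$ and $j+1$. For small $\varepsilon>0$, define an affine bijection $q=\Psi_j(z)$ by

$$q^1=j+\varepsilon(z^1-\eta),\qquad q^l=z^l\ \ (1<l<n),\qquad q^n=\lambda_j(q^1)+2\varepsilon^2z^n .$$

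Set $p_{j,i}=\Psi_j(z_{j,i})$ and $H_{j,i}=\Psi_j(\{z:\beta(z,z_{j+1,i})\ge0\})$. The incidence matrix within block $j$ is then $A$ or $A^{\mathsf T}$. By Lemma 1(iii), the points of a block lie on $O(k^{1/n})$ hyperplanes.

For bounded $q$, membership in $H_{j,i}$ is the nonnegativity of

$$2\varepsilon^2\beta(\Psi_j^{-1}q,z_{j+1,i})=2\varepsilon z^1_{j+1,i}(q^1-j)-\big(q^n-\lambda_j(q^1)\big)+O(\varepsilon^2).$$

At $q=p_{j',i'}$ with $j'\notin\{j,j+1\}$, this tends to $-(j'-j)(j'-j-1)<0$ as $\varepsilon\to0$. At $q=p_{j+1,i'}$, the identity $\lambda_{j+1}(u)-\lambda_j(u)=2(u-j-1)$ shows that it equals

$$2\varepsilon\big(z^1_{j+1,i}-z^1_{j+1,i'}+\eta\big)+O(\varepsilon^2).$$

For small $\varepsilon$ this is positive if $i'\le i$ and negative otherwise. This proves (2).

The boundaries within a block are distinct by Lemma 1(ii), and those of different blocks tend to different hyperplanes. Every $H_{j,i}$ lies below the graph of an affine function, so a ball with large last coordinate misses them all. ∎

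The last ingredient imposes linear equations on the weights. Its important feature is that the equations of type (a) for a given $j$ cost $O(1)$ half-spaces in total, however many there are.

**Lemma 3** *Let $\mathcal H$ have distinct boundaries, and suppose that some ball misses all its half-spaces. Let $\Sigma$ be a system in the weights $t_i$ $(i\ge1)$ of $\mathcal H$ and in further unknowns $v_1,\dots,v_r$, consisting of:*

*(a) the equations $v_j+\bar g_t(p)=0$ for $p\in C_j$, where each $C_j$ is a finite, possibly empty, subset of a hyperplane and avoids the boundaries of $\mathcal H$;*

*(b) homogeneous linear equations with integer coefficients.*

*Let $\sigma$ be the sum of $\log(2+|c|)$ over the nonzero coefficients $c$ in (b). Then one can add $O(r+\sigma)$ walls, distinct from each other and from the boundaries of $\mathcal H$, and choose a finite set $P$, so that the following holds.*

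*Every weight vector $T$ of the enlarged arrangement with $g_T=0$ on $P$ has $T_0=0$ and is balanced on all walls. As $T$ ranges over these vectors, its weights on $\mathcal H$ and its values on the first $r$ walls range exactly over the solutions of $\Sigma$.*

**Proof:** Each $t_i$ is the difference of the values of $\bar g_t$ at two points off the boundaries. It is thus a difference of two new unknowns whose sets $C_j$ are singletons. Integer multiples can be formed by repeated doubling, using new unknowns with empty sets. After replacing $r$ and $\sigma$ by $O(r+\sigma)$, we may therefore assume that (b) consists of equations $\pm v_j\pm v_{j'}\pm\dots=0$ with $\sigma$ terms in all, repetitions being allowed.

Choose a hyperplane $\Lambda_j\supset C_j$ for each $j$, and translate each pair $(\Lambda_j,C_j)$ by its own small generic vector. The system is unchanged. The $\Lambda_j$ are now distinct from each other and from the boundaries, and $\Lambda_j$ misses $C_{j'}$ for $j'\neq j$.

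Take the $\Lambda_j$ as the first $r$ walls, oriented so that their half-spaces and those of $\mathcal H$ all miss some ball $B$. Let $\tilde g$ be the part of $g_T$ coming from $T_0$, from $\mathcal H$ and from these walls. Then $\tilde g=T_0$ on $B$.

Near a generic point of $\Lambda_j$, take points $p^-,p^0,p^+$ on its negative side, on it, and on its positive side. The wall is balanced exactly when $\tilde g(p^+)-\tilde g(p^-)=0$, and its value is then $\tilde g(p^0)-\tilde g(p^-)$. Hence the balance conditions and (b) become equations

$$\textstyle\sum\pm\tilde g(p)=0\tag{3}$$

with $2r+2\sigma$ terms in all. Use a fresh point $p$ for every term.

For each equation (3), choose a point $c\in B$ and add walls as follows.

- For a term $+\tilde g(p)$, add a wall through $p$ and $c$.
- For a term $-\tilde g(p)$, choose a further point $c'\in B$, and add one wall through $p,c'$ and another through $c',c$.

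For each of these new walls, choose two points of $B$ that lie on no wall and are separated by this wall only. Let $P$ consist of the sets $C_j$, all the points $p,c,c'$, these pairs, and one more point of $B$ on no wall. Choose the points $c,c'$ generically, then the walls generically subject to their two incidences, and the remaining points last. Each new wall then contains exactly two points of $P$, and all hyperplanes are distinct.

Suppose that $g_T=0$ on $P$. The pairs force the new walls to be balanced, and the extra point then gives $T_0=0$. The equations at $p$ and $c'$ give the wall arriving at $c$ the negative of the corresponding term as its value. The equation at $c$ is therefore (3). So the first $r$ walls are balanced and (b) holds, and the equations on the sets $C_j$ are (a).

Conversely, a solution of $\Sigma$ determines values for all the walls that make $g_T$ vanish on $P$. ∎

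## 4 Regions requiring large weights

A matrix such as $2I$ has a large determinant that is spread over many independent congruences. The next lemma concentrates the determinant in a single congruence by changing few entries. Low-rank perturbations serve a similar purpose in Smith form computations [EGV00], but here the perturbation has to be sparse.

We use Iwaniec's bound on Jacobsthal's function [Iwa78]: given $\omega\ge2$ primes, any $O(\omega^2\log^2\omega)$ consecutive integers include one divisible by none of them. By the Chinese remainder theorem, one can equally avoid one prescribed residue modulo each prime.

**Lemma 4** *Let $h$ be large and $2\le k\le h$. Let $M$ be a nonsingular integer $k\times k$ matrix with entries of absolute value at most $2^h$. There is an integer matrix $S$ with zero last column and $O(k\log^2h)$ nonzero entries, each of absolute value at most $4h^5$, such that:*

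- *$|\det(M+S)|\ge|\det M|$;*
- *the maximal minors of the first $k-1$ columns of $M+S$ have greatest common divisor $1$.*

**Proof:** We treat the columns $i=1,\dots,k-1$ in turn. A *move* replaces the current column $m$ by $m+se_j$, with $s$ an integer and $|s|\le2h^5$. Each entry will be changed at most twice. Consequently every nonzero minor met below, including those that involve unit vectors, is at most $2^{2h^2}$ in absolute value and has at most $2h^2$ prime factors.

The determinant is affine in $s$, so its absolute value does not decrease on one of the half-lines $s\ge0$, $s\le0$. By Iwaniec's bound, this half-line contains at least two admissible $s$ that avoid one prescribed residue modulo each of $2h^2$ given primes. We always choose $s$ on this half-line.

Suppose that the first $i-1$ columns have coprime maximal minors, and let $r=k-i+1\ge2$. These columns extend to a basis of $\mathbb Z^k$. They therefore generate the kernel of a surjection $\varphi:\mathbb Z^k\to\mathbb Z^r$. When one or two vectors are appended to them, the gcd of the maximal minors equals the gcd of the maximal minors of the images of these vectors under $\varphi$. We must thus make $\varphi(m)$ nonzero modulo every prime.

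The matrix is nonsingular, so $\varphi(m)\ne0$. Choose $j_0$ such that $f=\varphi(e_{j_0})$ is linearly independent of $\varphi(m)$. Let $\Pi$ be the set of primes dividing all entries of $f$. For each $p\in\Pi$, at least $r$ of the $k$ vectors $\varphi(e_j)$ are nonzero modulo $p$. A greedy choice gives a set $J$ of $O((k/r)\log h)$ indices that contains such a $j$ for every $p\in\Pi$.

For each $j\in J$, make a move along $e_j$ subject to two requirements.

- The new $\varphi(m)$ is nonzero modulo each $p\in\Pi$ for which $\varphi(e_j)\not\equiv0$. This excludes at most one residue per prime.
- The new $\varphi(m)$ is still independent of $f$. This excludes at most one value of $s$.

Modulo the other primes of $\Pi$ the move changes nothing. After these moves, $\varphi(m)$ is nonzero modulo every prime of $\Pi$.

Make a last move along $e_{j_0}$. The vector $\varphi(m)+sf$ can vanish modulo $p$ only if $p\notin\Pi$ and $p$ divides all $2\times2$ minors of $(\varphi(m),f)$. There are at most $2h^2$ such primes, and each excludes at most one residue. So $s$ can be chosen as required.

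The total number of moves is $\sum_{r=2}^kO((k/r)\log h)=O(k\log^2h)$. ∎

We also use two results of discrepancy theory.

- A set system on at most $h$ elements that has $O(m^n)$ traces on every $m$ elements, with $n>1$, has a $\pm1$ colouring of discrepancy $O(h^\alpha)$ [Mat95].
- If every restriction of a set system has discrepancy at most $\Delta$, then every vector with entries in $[0,1]$ can be rounded to a $0/1$ vector with error at most $\Delta$ on each set [LSV86].

By (1), both apply to the sets $\{i:x\in H_i\}$, $x\in\mathbb R^n$. Given any real weight vector $\tau$ for at most $h$ half-spaces, subtract its integer part and a rounding of its fractional part, and add twice a colouring of small discrepancy. Thus an *integer* vector can be added to $\tau$ so that

$$1\le|\tau_i|\le3\ \text{ for all } i,\qquad \sup_x|\bar g_\tau(x)|=O(h^\alpha).\tag{4}$$

**Proposition 5** *Let $h$ be large, $K=\lceil\log^4h\rceil$ and $2\le k\le h/K$. One can add $O(h/\log h)$ walls to the arrangement of Lemma 2, with all hyperplanes distinct, and find a finite set $P$, two half-spaces with indices $\iota,\kappa$, and a positive integer*

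$$Y\ge\frac{(ck^\alpha)^{kK}}{k(2k)^K}$$

*such that:*

*(i) $g_T=0$ on $P$ implies $T_\iota=YT_\kappa$;*

*(ii) there is a vector $T^*$ with $g_{T^*}=0$ on $P$ and $T^*_\kappa>0$, which has $|T^*_i|\ge1$ for the $Kk$ original half-spaces and $|g_{T^*}|=O(h^\alpha)$ off the walls.*

**Proof:** By (2), $\bar g_t$ vanishes at the points of the blocks $2,\dots,K$ exactly when

$$t^{(j-1)}=-U^{-1}A_jt^{(j)}\qquad(2\le j\le K).\tag{5}$$

Its values on the first block are then $Mt^{(K)}$, where $M=(-1)^{K-1}A_1U^{-1}A_2\cdots U^{-1}A_K$. This is an integer matrix with $|\det M|=|\det A|^K$. The matrix $U^{-1}$ is bidiagonal with nonzero entries $\pm1$, so the entries of $M$ are at most $(2k)^K\le2^h$ in absolute value.

Let $N=M+S$ be given by Lemma 4, and let $y$ be the vector of cofactors of its last column. The entries of $y$ are coprime, and

$$y^{\mathsf T}N=(0,\dots,0,\det N).$$

The last column of $N$ is that of $M$. So, after changing the sign of $y$ if necessary, some entry $Y=y_l$ satisfies the stated bound.

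Define linear forms in $t$, all with integer coefficients, by

$$L_{j,i}=\bar g_t(p_{j,i})\ \ (j\ge2),\qquad L_{1,i}=\bar g_t(p_{1,i})+(St^{(K)})_i,\qquad L_*=t^{(K)}_k .$$

Where the $L_{j,i}$ with $j\ge2$ and $L_*$ vanish, we have $\sum_iy_iL_{1,i}=y^{\mathsf T}Nt^{(K)}=0$. Hence there is a linear identity

$$\textstyle\sum_\nu\mu_\nu L_\nu=0\quad\text{with}\quad\mu_{1,l}=Y.\tag{6}$$

Choose $d\in\mathbb Z^k$ with $y\cdot d=-1$. The vector $d+e_l/Y$ is orthogonal to $y$, so it equals $N\tau^{(K)}$ for a real vector $\tau^{(K)}$ with last entry $0$. Extend $\tau^{(K)}$ to a weight vector $\tau$ by (5). Then there are integers $b_\nu$ with

$$L_\nu(\tau)=b_\nu\quad(\nu\ne(1,l)),\qquad L_{1,l}(\tau)=b_{1,l}+1/Y .$$

Adding an integer vector to $\tau$ preserves this property and only changes the $b_\nu$. We may therefore assume (4).

Let $\Sigma$ be the following system in $t$ and two further unknowns $\xi,\zeta$:

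$$L_\nu(t)=b_\nu\xi\quad(\nu\ne(1,l)),\qquad L_{1,l}(t)=b_{1,l}\xi+\zeta .$$

It has the solution $(\tau,1,1/Y)$. By (6), every solution satisfies $(\sum\mu_\nu b_\nu)\xi+Y\zeta=0$. The particular solution shows that $\sum\mu_\nu b_\nu=-1$. Thus **every solution has $\xi=Y\zeta$.**

It remains to write $\Sigma$ economically in the form of Lemma 3. For $j\ge2$ we have $|b_{j,i}|=O(h^\alpha)$ by (4). Partition the points of these blocks according to the value $b_{j,i}$ and to a hyperplane of Lemma 2 containing them. Since $\alpha+1/n\le3/4$, there are $O(Kh^{3/4})$ classes. A class $C$ with value $b$ receives one unknown $v_C$, its equations of type (a), and the single equation $v_C+b\xi=0$.

Each point of the first block forms a class by itself. The equations for the $L_{1,i}$ and for $L_*$ then have $O(k\log^2h)$ coefficients in all, each of size $h^{O(1)}$. The unknowns $\xi$ and $\zeta$ have empty classes. Altogether

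$$r+\sigma=O(k\log^3h+Kh^{3/4}\log h)=O(h/\log h).$$

Apply Lemma 3. Let $\iota$ and $\kappa$ index the closed half-spaces of the walls of $\xi$ and $\zeta$, and let $T^*$ correspond to the solution $(\tau,1,1/Y)$. Property (i) follows from $\xi=Y\zeta$, and (ii) follows from (4). ∎

The passage from equations to a threshold function below follows the idea of [AV97], which is to label independent points by the signs of the coefficients in a linear relation. We must also make every half-space carry a facet of the region.

**Theorem 6** *Let $n\ge2$ be fixed and $h$ sufficiently large. There are a fully dimensioned region $V\subset\mathbb R^n$ and an arrangement of at most $h$ closed half-spaces in general position such that:*

*(i) $V$ is realizable on the arrangement, and every basis of $V$ contains each of these half-spaces or its complement, so that $V\in\overline{\mathcal{LP}}_2$;*

*(ii) for two fixed indices $\iota,\kappa$, every real realization $T'$ of $V$ on the arrangement has $T'_\iota\ge YT'_\kappa>0$, where*

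$$\log Y\ge\alpha h\log h-O(h\log\log h).$$

*In particular $W_n(h)\ge Y$.*

**Proof:** Apply Proposition 5 with $k=\lfloor(h-C_0h/\log h)/K\rfloor$, where the constant $C_0$ will be fixed below, and call the resulting arrangement $\mathcal G$. We have $Kk=h-O(h/\log h)$ and $\log k=\log h-O(\log\log h)$, which gives the bound on $Y$.

*Labels.* Choose $P_0\subset P$ so that the forms $T\mapsto g_T(p)$, $p\in P_0$, are a basis of the span of those with $p\in P$. By Proposition 5(i) there is an identity

$$T_\iota-YT_\kappa=\sum_{p\in P_0}\rho_p\,g_T(p).\tag{7}$$

By independence we can choose $T$ with $\|T-T^*\|_1<1/8$ such that, for $p\in P_0$, $g_T(p)>0$ when $\rho_p\ge0$ and $g_T(p)<0$ when $\rho_p<0$. We can also require that $T_\kappa>0$ and that no $T_i$ is zero.

*Facets.* Take a generic affine function $\pi$ that is negative on $P$. Every hyperplane of $\mathcal G$ meets $\{\pi=0\}$ transversally, and the intersection contains a point on no other hyperplane of $\mathcal G$.

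For the $i$-th half-space of $\mathcal G$, choose near such a point two points of $\{\pi=0\}$ that it alone separates and that lie on no other hyperplane. Moving them parallel to its boundary, we obtain the same two hidden vectors on every nearby level of $\pi$. The two values of $g_T$ are the ends of an open interval $I_i$ of length $|T_i|$.

For the $Kk$ original half-spaces, these intervals have length greater than $1/2$ and lie within $O(h^\alpha)$ of the origin, by Proposition 5(ii). So $O(h^\alpha)$ multiples of $1/2$ meet them all. There are only $O(h/\log h)$ other intervals. Hence there is a set $Q$ of $O(h/\log h)$ reals meeting every $I_i$, and we take $Q$ minimal under inclusion.

Choose a point $q_0$ of $\{\pi=0\}$ on no hyperplane of $\mathcal G$. Choose $\Omega$ with $|\Omega|>\max|g_T|$ and $\operatorname{sgn}\Omega\ne\operatorname{sgn}g_T(q_0)$. Add the half-space $\{\pi\ge0\}$ with weight $\Omega$. For each $o\in Q$, add a wall $\{\pi=\delta_o\}$ with value $-\Omega-o$, the $\delta_o$ being small, positive and distinct. The resulting function $g'$ equals $g_T$ where $\pi<0$, equals $g_T-o$ on the wall of $o$, and has the sign of $\Omega$ elsewhere.

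Call two points a *critical pair* for a half-space if it alone separates them and $\operatorname{sgn}g'$ differs on them. Every half-space now has a critical pair.

- The $i$-th half-space of $\mathcal G$ has one on the wall of any $o\in I_i\cap Q$.
- The half-space $\{\pi\ge0\}$ has one near $q_0$.
- The wall of $o$ carries a pair of the first kind, by minimality of $Q$. At one of its points $\operatorname{sgn}g'\neq\operatorname{sgn}\Omega$. Moving this point off the wall to either side, without changing $\Phi_{\mathcal G}$, gives critical pairs for both half-spaces of the wall.

The total number of half-spaces is $Kk+O(h/\log h)$, with a constant independent of $C_0$. For a suitable $C_0$ it is at most $h$.

*General position.* Slightly enlarge the closed half-spaces, replace the open ones by slightly smaller closed ones, and perturb all of them into general position. This can be done without changing the hidden vectors of the points of $P$ and of the critical pairs. Keep the weights, and let $V$ be the region they realize.

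In general position every nonempty set $\Phi^{-1}(b)$ has nonempty interior, so $V$ is fully dimensioned. Given a critical pair for a half-space $H$, consider the convex set of points that agree with the pair on all other half-spaces. Its interior meets the boundary of $H$, and within it $V$ coincides with $H$ or with its complement. Every basis of $V$ must therefore contain $H$ or its complement. This proves (i).

Let $T'$ realize $V$. The half-spaces added to $\mathcal G$ contain no point of $P$, so (7) applies to $T'$. All terms on its right side are nonnegative, and hence $T'_\iota\ge YT'_\kappa$. The critical pair of the half-space $\kappa$ forces $T'_\kappa$ to have the sign of $T_\kappa$, which is positive. This proves (ii). For integer weights, $T'_\kappa\ge1$ and so $T'_\iota\ge Y$. ∎

## 5 A matching upper bound

The classical bound combines Cramer's rule with Hadamard's inequality. On a domain of small VC dimension, the rows of a determinant can first be shortened by subtracting nearby rows, in the manner of the spanning trees of [CW89].

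We use Haussler's packing theorem [Hau95]: a subset of $\{0,1\}^h$ of VC dimension at most $n$, with pairwise Hamming distances at least $\delta\ge1$, has at most $e(n+1)(2eh/\delta)^n$ elements.

**Proposition 7** *Let $D\subset\{0,1\}^h$ have VC dimension at most $n$. Every threshold function on $D$ has integer weights of absolute value at most $2^{O(h)}h^{\alpha h}$, with an absolute constant. In particular $\log W_n(h)\le\alpha h\log h+O(h)$.*

**Proof:** Since $e(n+1)\le(2e)^n$, any $j\ge2$ vectors of $D$ include two at distance at most $4e^2hj^{-1/n}$.

Consider a square submatrix of the matrix with rows $(1,b)$, $b\in D$. It has at most $h+1$ rows. As long as $j\ge2$ of its original rows remain, subtract one of two such close rows from the other and set the difference aside. The determinant is unchanged. By Hadamard's inequality its square is at most

$$(h+1)\prod_{j=2}^{h+1}4e^2hj^{-1/n}\le(h+1)(4e^3)^h\,h^{2\alpha h},$$

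where we used that all the factors exceed $1$.

The realizations with $t_0+\sum t_ib_i\ge0$ on the positive vectors and $\le-1$ on the negative vectors form a nonempty polyhedron. A minimal face of it contains a point whose nonzero coordinates solve a nonsingular square subsystem with right-hand sides in $\{0,-1\}$. Multiply this point by the absolute value of the determinant of that subsystem. By Cramer's rule the result is an integer realization, and each of its entries is a signed sum of at most $h+1$ minors.

The last assertion follows from (1). ∎

**Corollary 8** *As $h\to\infty$, uniformly in $n\ge2$,*

$$\log W_n(h)=\Big(\frac12-\frac1{2n}+o(1)\Big)h\log h .$$

*The same formula gives the worst-case weight of threshold functions on subsets of $\{0,1\}^h$ of VC dimension at most $n$.*

**Proof:** Proposition 7 is uniform in $n$. For the lower bound, fix $n_0$ and use Theorem 6 for $n\le n_0$. For $n>n_0$, taking cylinders shows that $W_n(h)\ge W_{n_0}(h)$, which loses less than $1/(2n_0)$ in the coefficient. Since $n_0$ is arbitrary, the first statement follows. The second follows from Proposition 7 and (1). ∎

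## 6 Open questions

For fixed $n$, the two bounds on $\log W_n(h)$ differ by $O(h\log\log h)$. The loss comes from splitting the arrangement into polylogarithmically many blocks, which makes the correction of Lemma 4 affordable. We do not know whether $W_n(h)=2^{\pm O(h)}h^{\alpha h}$.

Theorem 6 keeps the hidden layer equal to the minimal basis. It is open how far the weights of these regions can be reduced by a few additional half-spaces, for instance by $o(h)$ of them.
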